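\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\K}{\mathcal{K}}
\DeclareMathOperator{\Int}{int}

\title{A Short Proof of the Evading Maneuver Theorem for\\
Continuously Differentiable Barrier Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits a construction that Squires, Pierpaoli, Konda, Coogan, and
Egerstedt use to keep fixed-wing aircraft apart. One fixes a locally Lipschitz
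evading maneuver and takes the infimum of a safety function along the resulting
trajectory. Their main theorem states that this infimum, if continuously
differentiable, satisfies the control barrier inequality on its safe set. It
also satisfies the inequality on an open superset when the maneuver lies in the
interior of the input set and the input affects the derivative of the barrier
at every boundary point. We prove the whole theorem in two short paragraphs.
The first keeps the known monotonicity argument. The second replaces a local
feedback construction by the observation that the states at which some constant
input satisfies the inequality strictly form an open set. The same reasoning
gives their theorems on several constraints and on limited communication, for a
shared maneuver and under weaker boundary conditions. In the case of a single
constraint the limited communication theorem needs a nondegeneracy condition,
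and we show by example that it fails without one.
\end{abstract}

\section{Introduction}

A fixed-wing unmanned aerial vehicle (UAV) cannot stop and can turn only at a
limited rate, so two aircraft that are still well separated may already be
unable to avoid each other. Control barrier functions \cite{ames} reduce
collision avoidance to a linear inequality on the input, which a quadratic
program can enforce in flight. This is useful only at states where the
inequality has a solution within the actuator limits. It is desirable for those
states to include a neighborhood of the safe set, so that the program remains
solvable after a sufficiently small excursion.

One way to obtain solvability is to build the barrier from a maneuver chosen in
advance. Gurriet et al.\ \cite{gurriet} steer the system to a known backup set,
an approach developed further in \cite{chen,alan}. Squires et al.\
\cite{conf,squires} need no backup set and use the infimum of a safety function
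over the entire future of the maneuver. Their main result,
\cite[Theorem~2]{squires}, has two parts: the barrier inequality holds on the
safe set, and, under two further hypotheses, it holds on an open superset. The
first part has since been reproved. Breeden and Panagou
\cite[Theorem~1]{breeden} distinguish three cases according to where the
extremum over time occurs, and So et al.\ \cite[Theorem~1]{so} read it off a
Hamilton--Jacobi equation. Both of these theorems concern only the safe set
itself.

The only proof of the complete theorem that we know is the original one. For
the second part it constructs a state-dependent correction to the maneuver on a
ball around each boundary point, and then shrinks the ball until the correction
outweighs the violation of the constraint. The passage from a safe set to a
neighborhood has also been studied in other settings. Alyaseen et al.\
\cite{alyaseen} relate its failure to degenerate boundary points. Cohen et al.\
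\cite[Proposition~2]{cohen} obtain a neighborhood from strict feasibility on the
boundary. They allow infinitely many constraints and an adjustable decay rate,
and they use a partition of unity.

The contribution of this paper is a proof of \cite[Theorem~2]{squires} in which
no feedback is constructed and nothing is estimated outside the safe set. The
argument for the first part is that of \cite{squires}, stated more briefly. The
argument for the second rests on a standard fact, which is also the first step
in Artstein's theorem \cite{artstein} and in \cite{cohen}: an input that
satisfies a strict inequality at one state satisfies it at nearby states. We
claim no novelty for that fact. The simplification comes from noticing that,
together with the first part, it already suffices. We then use the same
argument for Theorems~3 and~4 of \cite{squires}, which assume a shared maneuver,
and we correct the latter in the case of one constraint. Apart from uniqueness
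of solutions of locally Lipschitz differential equations, the proofs use no
outside result.

Section~\ref{sec_background} fixes notation. Section~\ref{sec_construction}
proves the main theorem. Section~\ref{sec_composition} treats several
constraints, and Section~\ref{sec_limited} treats vehicles that do not exchange
their inputs. Section~\ref{sec_conclusion} summarizes.

\section{BARRIER FUNCTIONS BACKGROUND}
\label{sec_background}

Throughout, the dynamics are
\begin{equation}
\dot x=f(x)+g(x)u,\qquad x\in\R^n,\quad u\in U\subseteq\R^m,
\label{eq_system}
\end{equation}
with $f$ and $g$ locally Lipschitz. The input set $U$ need not be convex or
compact. Let $h$ be continuously differentiable on an open set
$\D\subseteq\R^n$. Its \emph{safe set} is $\C=\{x\in\D:h(x)\ge0\}$, which need
not be bounded. We write $\partial\C=\C\setminus\Int\C$ for the boundary of
$\C$ in $\D$.

Let $\alpha:\R\to\R$ be a Lipschitz extended class $\K$ function, so that
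$\alpha$ is strictly increasing and $\alpha(0)=0$. With
$L_fh=\frac{\partial h}{\partial x}f$ and $L_gh=\frac{\partial h}{\partial x}g$,
set
\[
\ell(x,u)=L_fh(x)+L_gh(x)u+\alpha(h(x)),\qquad
K(x)=\{u\in U:\ell(x,u)\ge0\}.
\]
The function $\ell$ is continuous in $x$ and affine in $u$.

\begin{definition}[\cite{ames}]
Let $\D'$ be open with $\C\subseteq\D'\subseteq\D$. We call $h$ a \emph{zeroing
control barrier function (ZCBF)} on $\D'$ if, for some such $\alpha$ and all
$x\in\D'$,
\begin{equation}
\sup_{u\in U}\ell(x,u)\ge0.
\label{eq_zcbf}
\end{equation}
\end{definition}

Inequality \eqref{eq_zcbf} holds wherever the admissible control space $K(x)$
is nonempty, and nonemptiness is what we prove. The theorems below hold for
every $\alpha$, although the open sets they produce depend on $\alpha$.

\section{BARRIER FUNCTION CONSTRUCTION}
\label{sec_construction}

\subsection{Motivating Example}

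Take $\dot x_1=u/(1+x_2^2)$, $\dot x_2=0$, $U=[-1,1]$, and $h(x)=x_1$. Then
\[
\ell(x,u)=\frac{u}{1+x_2^2}+\alpha(x_1).
\]
The maneuver $u=0$ is admissible at every point of $\C$ and at no other point.
The set $K(x)$ is nonempty exactly when $\alpha(x_1)\ge-1/(1+x_2^2)$, and this
region contains no set $\{h>-\epsilon\}$ with $\epsilon>0$. Thus a proof can
neither use the maneuver itself outside $\C$ nor look for a neighborhood of
uniform width. On the other hand, the constant input $u=1$ makes $\ell$
positive along the boundary, and so on an open set containing the boundary.
Constant inputs turn out to be enough in general.

\subsection{Barrier Functions from Evading Maneuvers}

Let $\rho:\D\to\R$ be a \emph{safety function} and let $\gamma:\D\to U$ be a
locally Lipschitz \emph{evading maneuver}. Denote by $\phi_\tau(x)$ the solution
of \eqref{eq_system} at time $\tau$ when it starts at $x$ and $u=\gamma$. As in
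\cite{squires}, this solution is assumed to exist and remain in $\D$ for all
$\tau\ge0$. Define
\begin{equation}
h(x)=\inf_{\tau\ge0}\rho(\phi_\tau(x)).
\label{eq_h}
\end{equation}

\begin{theorem}[{\cite[Theorem~2]{squires}}]
\label{th_main}
Suppose that $h$ in \eqref{eq_h} is continuously differentiable on $\D$.
\begin{enumerate}
\item[(a)] For every $x\in\C$ we have $\gamma(x)\in K(x)$, so \eqref{eq_zcbf}
holds on $\C$.
\item[(b)] If also $L_gh(x)\ne0$ and $\gamma(x)\in\Int U$ for every
$x\in\partial\C$, then $K(x)$ is nonempty throughout an open set containing
$\C$. In particular, $h$ is a ZCBF on that set.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Solutions are unique, so
$h(\phi_t(x))=\inf_{\tau\ge t}\rho(\phi_\tau(x))\ge h(x)$ for $t\ge0$. Taking
the right derivative at $t=0$ gives $L_fh(x)+L_gh(x)\gamma(x)\ge0$. Hence
\begin{equation}
\ell(x,\gamma(x))\ge\alpha(h(x))\ge0\qquad\text{for }x\in\C.
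\label{eq_key}
\end{equation}

(b) The set
\[
W=\bigcup_{u\in U}\{x\in\D:\ell(x,u)>0\}
\]
is a union of open sets. It contains every $x\in\partial\C$, because the
nonconstant affine function $\ell(x,\cdot)$ is nonnegative at the interior
point $\gamma(x)$ of $U$ and is therefore positive somewhere in $U$. So
$\C\cup W=\Int\C\cup W$ is open, and $K$ is nonempty on $\C$ by (a) and on $W$
by definition.
\end{proof}

\begin{remark}
The proof in \cite{squires} uses the input $\gamma(z)+d(z)$ at unsafe states
$z$ in a ball, with $d(z)$ parallel to $L_gh(z)$. This requires keeping $L_gh$
nonzero on the ball, keeping $\gamma(z)+d(z)$ in $U$, bounding $L_gh(z)d(z)$
below against $-\alpha(h(z))$, and applying monotonicity a second time at $z$.
None of these steps occurs above. Part (b) uses no property of $\gamma$ outside
$\C$, and it does not use the continuity of $\gamma$.
\end{remark}

\begin{remark}
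The two hypotheses of (b) serve only to ensure that $\gamma(x)$ does not
maximize $u\mapsto L_gh(x)u$ over $U$ when $x\in\partial\C$. The conclusion
holds under this weaker condition, which permits maneuvers that saturate an
actuator.
\end{remark}

\subsection{The Boundary Hypothesis in UAV Collision Avoidance}

The condition $L_gh\ne0$ cannot be dropped, even for the aircraft model of
\cite{squires}. In that model vehicle $i$ has position $p_i\in\R^3$, heading
$\theta_i$, bounded inputs $(v_i,\omega_i,\zeta_i)$, and dynamics
\[
\dot p_i=(v_i\cos\theta_i,\;v_i\sin\theta_i,\;\zeta_i),\qquad
\dot\theta_i=\omega_i.
\]

\begin{example}
Let $p=p_1-p_2$ and $\rho=\|p\|^2-D_s^2$, where $D_s>0$ is the required
separation. Let $\gamma$ be straight and level flight at two distinct positive
speeds, with $\gamma\in\Int U$. The relative velocity $w$ under $\gamma$ is a
smooth function of the headings and never vanishes. Minimizing
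$\|p+\tau w\|^2$ over $\tau\ge0$ gives
\[
h=\|p\|^2-D_s^2-\frac{\min(0,\,p^Tw)^2}{\|w\|^2},
\]
which is continuously differentiable. Now place the aircraft abreast, with
equal headings and with $p$ horizontal and perpendicular to them. Then
$p^Tw=0$, so $h$ has the same value and gradient as $\rho$. Moreover
$p^T\dot p=0$ for every input. Thus $\ell(x,u)=\alpha(\|p\|^2-D_s^2)$ for all
$u$, which is negative when $\|p\|<D_s$. These states approach a point of $\C$
as $\|p\|$ increases to $D_s$. Hence part (a) applies, but $h$ is not a ZCBF on
any open set containing $\C$.
\end{example}

\section{COMPOSING SEVERAL SAFETY CONSTRAINTS}
\label{sec_composition}

For $j=1,\ldots,q$, let $h^j$ be a continuously differentiable function on
$\D^j$ built by \eqref{eq_h} from $\rho^j$ and $\gamma^j$. Let $\C^j$, $\ell^j$,
and $K^j$ be the associated objects. Put $\C_\cap=\bigcap_j\C^j$ and
$\partial\C_\cap=\C_\cap\setminus\Int\C_\cap$. Fix an open set $\D_\cap$ with
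$\C_\cap\subseteq\D_\cap\subseteq\bigcap_j\D^j$, and on it let
$K_\cap(x)=\bigcap_jK^j(x)$. Different maneuvers can demand incompatible
inputs, so we adopt the assumption introduced in \cite{squires}.

\begin{assumption}[shared evading maneuver]
\label{as_shared}
On $\D_\cap$, all the $\gamma^j$ equal one maneuver $\gamma^s$.
\end{assumption}

Write $a^j(x)=L_gh^j(x)$ and $s^j(x)=\ell^j(x,\gamma^s(x))$. Then
\begin{equation}
\ell^j(x,u)=s^j(x)+a^j(x)\big(u-\gamma^s(x)\big).
\label{eq_centered}
\end{equation}
Call $j$ \emph{active} at $x$ if $h^j(x)=0$. By \eqref{eq_key}, at every
$x\in\C_\cap$,
\begin{equation}
s^j(x)\ge0\ \text{ for all }j,\qquad s^j(x)>0\ \text{ for inactive }j.
\label{eq_slack}
\end{equation}

\begin{theorem}
\label{th_multiple}
Let Assumption~\ref{as_shared} hold.
\begin{enumerate}
\item[(a)] For every $x\in\C_\cap$ we have $\gamma^s(x)\in K_\cap(x)$.
\item[(b)] Suppose that at each $x\in\partial\C_\cap$ we have
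$\gamma^s(x)\in\Int U$ and there is $d\in\R^m$ with $a^j(x)d>0$ for all active
$j$. Then $K_\cap(x)$ is nonempty throughout an open set containing $\C_\cap$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) is contained in \eqref{eq_slack}. For (b), the set
\[
W=\bigcup_{u\in U}\ \bigcap_{j=1}^q\{x\in\D_\cap:\ell^j(x,u)>0\}
\]
is open. Given $x\in\partial\C_\cap$, take $u=\gamma^s(x)+\epsilon d$. For small
$\epsilon>0$ this input lies in $U$, and by \eqref{eq_slack} every
$\ell^j(x,u)=s^j(x)+\epsilon a^j(x)d$ is positive. So $x\in W$, and
$\C_\cap\cup W=\Int\C_\cap\cup W$ is the required open set.
\end{proof}

\begin{remark}
The condition on $d$ is an input space form of the Mangasarian--Fromovitz
condition \cite{mf}. Theorem~3 of \cite{squires} assumes instead that
$\langle a^{j_1}(x),a^{j_2}(x)\rangle>0$ on $\partial\C_\cap$ for all
$j_1\ne j_2$. For $q\ge2$ this forces $a^1(x)\ne0$, so $d=a^1(x)^T$ satisfies
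our condition and that theorem follows. For $q=1$, its claim about an open set
repeats its own hypothesis that $h^1$ is a ZCBF, since on the polyhedral input
sets used there the supremum in \eqref{eq_zcbf} is attained or infinite. Unlike
the inner product condition, ours allows orthogonal rows $a^j$, which arise
whenever two constraints involve disjoint pairs of aircraft.
\end{remark}

\section{CONTROL UNDER LIMITED COMMUNICATION}
\label{sec_limited}

Now let there be $k$ vehicles, with $U=U_1\times\cdots\times U_k$. A subscript
$i$ denotes the block of a vector that belongs to vehicle $i$, and a subscript
$\setminus i$ denotes the remaining blocks. Let $\V^j$ be the set of $i$ for
which $a^j_i$ is not identically zero on $\D^j$. Dividing a barrier constraint
among the vehicles it involves is an established technique \cite{wang}. In
\cite{squires}, vehicle $i\in\V^j$ enforces $\kappa^j_i(x,u_i)\ge0$, where
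\[
\kappa^j_i=L_fh^j+a^j_iu_i+\alpha(h^j)+a^j_{\setminus i}\gamma^s_{\setminus i}
-\frac{|\V^j|-1}{|\V^j|}\,s^j .
\]
The first four terms add up to $s^j+a^j_i(u_i-\gamma^s_i)$, so
\begin{equation}
\kappa^j_i(x,u_i)=\frac{s^j(x)}{|\V^j|}+a^j_i(x)\big(u_i-\gamma^s_i(x)\big).
\label{eq_local}
\end{equation}
Each vehicle therefore receives an equal share of the slack in
\eqref{eq_centered}. It needs the state $x$ but no other vehicle's input. The
limited communication admissible control space is
\[
\K(x)=\{u\in U:\kappa^j_i(x,u_i)\ge0\text{ for all $j$ and all }i\in\V^j\}.
\]

\begin{theorem}
\label{th_limited}
Let Assumption~\ref{as_shared} hold, and suppose that any $h^j$ with
$\V^j=\emptyset$ satisfies \eqref{eq_zcbf} on $\D_\cap$.
\begin{enumerate}
\item[(a)] For every $x\in\D_\cap$ we have $\K(x)\subseteq K_\cap(x)$.
\item[(b)] For every $x\in\C_\cap$ we have $\gamma^s(x)\in\K(x)$.
\item[(c)] Suppose that at each $x\in\partial\C_\cap$ we have
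$\gamma^s(x)\in\Int U$ and there is $d\in\R^m$ with $a^j_i(x)d_i>0$ for all
active $j$ and all $i\in\V^j$. Then $\K(x)$ is nonempty throughout an open set
containing $\C_\cap$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) If $\V^j\ne\emptyset$, then $\sum_{i\in\V^j}\kappa^j_i=\ell^j$ by
\eqref{eq_centered} and \eqref{eq_local}, so $\ell^j(x,u)\ge0$ for
$u\in\K(x)$. If $\V^j=\emptyset$, then $\ell^j$ does not depend on $u$ and is
nonnegative by \eqref{eq_zcbf}.

(b) By \eqref{eq_slack}, $\kappa^j_i(x,\gamma^s_i(x))=s^j(x)/|\V^j|\ge0$.

(c) Let $W$ be the set of $x\in\D_\cap$ at which some $u\in U$ makes all the
$\kappa^j_i$ positive. It is open, because there are finitely many $\kappa^j_i$
and each is continuous in $x$. At $x\in\partial\C_\cap$, the input
$\gamma^s(x)+\epsilon d$ lies in $U$ for small $\epsilon>0$ and gives
$\kappa^j_i=s^j(x)/|\V^j|+\epsilon a^j_i(x)d_i>0$ by \eqref{eq_slack}. So
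$\C_\cap\cup W=\Int\C_\cap\cup W$ is the required open set.
\end{proof}

Theorem~4 of \cite{squires} assumes that every $h^j$ is a ZCBF, which covers
the case $\V^j=\emptyset$. For its last assertion it assumes
$\langle a^{j_1}_i(x),a^{j_2}_i(x)\rangle>0$ on $\partial\C_\cap$ for all $i$
and all $j_1\ne j_2$. When $q\ge2$, the choice $d=a^1(x)^T$ again satisfies our
condition, so that theorem follows from Theorem~\ref{th_limited}. When $q=1$,
the same choice works provided the inner product condition is read as including
$j_1=j_2$. Read literally, the condition is empty for $q=1$, and the last
assertion is then false.

\begin{example}
Let $\dot x_i=u_i\in[-1,1]$ for $i=1,2$, and take $\gamma^s=0$,
$\rho(x)=x_1-x_2^2$, and $\alpha(r)=r$. Then $h=\rho$, and the input $u=(1,0)$
shows that $h$ is a ZCBF on $\{h>-1\}$. Here $\V^1=\{1,2\}$. At
$x=(-\eta,0)$ with $0<\eta<1$, we have $\kappa^1_2=-\eta/2$ for every $u_2$.
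Thus $\K(x)$ is empty at states arbitrarily close to the safe state $(0,0)$.
\end{example}

\section{CONCLUSION}
\label{sec_conclusion}

We have reproved the evading maneuver theorem of Squires et al.\ from two
facts: a continuously differentiable barrier of the form \eqref{eq_h} does not
decrease along its maneuver, and strict feasibility is an open condition on the
state. The hypotheses on the boundary are used only to pass from the first fact
to the second. For a shared maneuver, and with a common direction of
improvement at each boundary point, the same two facts handle several
constraints and their division among vehicles. Differentiability and the
boundary conditions remain assumptions, and they must be checked for each
choice of maneuver.

\end{document}
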